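# Higher-Order Control Functions for a Secondary Outcome in Case-Control Studies with Many Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

When a secondary outcome is regressed on a fixed number of covariates in a case-control study, a control function built from a model for the primary disease improves on inverse probability weighting (IPW) by at most a constant factor. A nonparametric disease model gives no improvement. We ask what the disease model is worth, and how accurate it has to be, when the number of covariates is proportional to the sample size.

We construct control functions whose bias is an arbitrarily high power of the error in the fitted disease risks. Under a condition on the design, any polynomial rate for these risks then gives root-$n$ estimation of a regression coefficient. For Gaussian designs, a constant fitted risk and shrinking selection bias, we find the exact asymptotic minimax risk over all estimators. It is a truncated geometric series whose length is set by the accuracy of the disease model. When the full series diverges, polynomial accuracy is necessary as well as sufficient for the root-$n$ rate.

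## 1 Introduction

A case-control sample is drawn to study one disease, but it is often reused to regress other traits on covariates. Because cases are over-represented, pooled least squares is generally biased for the population regression. The regression may also be large, as when a genetic effect is adjusted for study centres, batches, ancestry and neighbouring variants.

The existing methods for secondary outcomes treat the number $q$ of covariates as fixed. Monsees et al. (2009) studied IPW. Lin and Zeng (2009) used a retrospective likelihood with a logistic model for disease given the covariates and the outcome, and Ma and Carroll (2016) removed their assumption on the error distribution. Tchetgen Tchetgen (2014) parameterized the problem by the disease risk $p(X)$ and a selection bias function $\gamma(X)$. Sofer et al. (2014) added to the IPW equation a control function, which has mean zero for any working $\gamma$ provided that $p$ is correctly modeled. They observed that nothing is gained when the tangent space for $p$ is unrestricted. Efficient weighting under general informative sampling, again for fixed $q$, was developed by Kim and Skinner (2013) and Morikawa et al. (2022).

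Less is known when $q$ is proportional to $n$. Under random sampling, least squares still estimates a single coefficient at the root-$n$ rate (Cattaneo et al., 2018). Weighting introduces a bias through the inverse of the weighted Gram matrix. Niu et al. (2025) correct such inversion bias for row sampling, with sample sizes of order at least $q\log q$, and Niu et al. (2026) treat subsampled least squares. Celentano and Wainwright (2023) debias estimators of a mean in proportional dimension when outcomes are missing at random. These results do not determine the value of a disease model.

Here we measure a disease model by the error $\eta$ of its fitted risks. For every $L$ we construct an estimator with mean squared error $O(n^{-1}+\eta^{2L})$. We then show that each additional order has an explicit price in variance, which no estimator can avoid. Thus a smooth nonparametric disease model, which has no first-order value for fixed $q$, can change the rate of convergence when $q$ is large.

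Several ideas come from elsewhere. Minimax risk around a given nuisance estimate is the formulation of Balakrishnan et al. (2023). Making the bias a high power of the nuisance error goes back to Robins et al. (2008); see also Mackey et al. (2018). Using separate folds for separate factors follows Newey and Robins (2018). Our proofs use sums over self-avoiding paths, as in Massoulié (2014), and the random colouring of Alon et al. (1995). Our least favourable prior is similar in spirit to the reductions of Brennan et al. (2018).

Section 2 gives the model and the estimators, and Section 3 states the results. Section 4 evaluates the bound for two study designs, and Section 5 discusses its scope. All proofs are in the Appendix.

## 2 Model

Subject $i=1,\dots,n$ has disease status $D_i$, secondary outcome $Y_i$ and covariates $X_i\in\mathbb R^q$. Selection depends only on disease status, with known probabilities $\pi(1)=\pi_1>\pi(0)=\pi_0>0$. As in Sofer et al. (2014), subjects are independent. All expectations are conditional on selection and on the design matrix $X=(G,Z)$, whose first column $G$ is the exposure.

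Let $p_i$ be the population risk of disease given $X_i$. In the sample,
$$P(D_i=1)=f_i=\frac{\pi_1p_i}{\pi_1p_i+\pi_0(1-p_i)}.$$
The population mean of $Y_i$ is $X_i^T\beta$, and the target is the first coefficient $\beta_1$. In the parameterization of Tchetgen Tchetgen (2014),
$$Y_i=X_i^T\beta+\gamma_i(D_i-p_i)+e_i,\qquad E(e_i\mid D_i)=0, \tag{1}$$
where $\gamma_i$ is the difference between the case and control means at $X_i$.

A disease model supplies fitted risks $\hat p_i\in[c_0,1-c_0]$. We treat them as fixed, as when they come from external data or from held-out subjects. For $\eta\le c_0/2$, let $\mathcal M(\eta,\Gamma)$ consist of all laws (1) with
$$\beta\in\mathbb R^q,\qquad |p_i-\hat p_i|\le\eta,\qquad|\gamma_i|\le\Gamma,\qquad \operatorname{var}(e_i\mid D_i)\le\sigma^2 .$$
Here $\sigma>0$ is fixed and $\Gamma$ stays bounded as $n$ grows. The minimax risk over all estimators is
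$$R_n=\inf_{\hat\beta_1}\ \sup_{\mathcal M(\eta,\Gamma)}E(\hat\beta_1-\beta_1)^2 .$$

Define the normalized weights $W_i=\{\pi_1\hat p_i+\pi_0(1-\hat p_i)\}/\pi(D_i)$. Put $\xi_i=1-W_i$ and $\Xi=\operatorname{diag}(\xi_i)$. Throughout $\mathcal M(\eta,\Gamma)$,
$$E\{W_i(D_i-p_i)\}=0,\qquad |E\xi_i|\le C\eta. \tag{2}$$

The first identity justifies IPW for fixed $q$, but it is not enough when $q$ is large. Suppose that subjects come in pairs, each pair having its own intercept and exposures $+1$ and $-1$. Let $p_i=\hat p_i=\rho$ and $\gamma_i=G_i$. Weighted least squares gives a pair the weight $w=WW'/(W+W')$ and converges to $\beta_1+E\{w(D-\rho)\}/Ew$. This bias is positive by (2), because $w/W$ is larger for a case than for a control. The control function of Sofer et al. with the working function $cG_i$ only multiplies the bias by $1-c$.

We therefore start from a pooled estimator $v^TY$, where $X^Tv=(1,0,\dots,0)^T$, and correct it in $m$ stages. Fix $\varepsilon>0$. At stage $l$, each subject not yet used joins the fold $J_l$ independently with probability $\varepsilon$. Write $P_*$ and $E_*$ for probability and expectation over the folds.

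Let $P_l$ be the coordinate projection on $J_l$, and let $F_l=J_1\cup\dots\cup J_l$. Let $X_{(l)}$ be $X$ with the rows in $F_l$ set to zero, and let $\hat\beta_{(l)}$ be pooled least squares without $F_l$. Define
$$K_l=\varepsilon^{-1}X_{(l)}(X_{(l)}^TX_{(l)})^{-1}X^TP_l,\qquad u_0=v,\qquad u_l=K_l\Xi u_{l-1}.$$
The estimator is
$$\hat\beta_1^{(m)}=v^TY-\frac1\varepsilon\sum_{l=1}^mE_*\sum_{i\in J_l}\xi_i\,u_{l-1,i}\,\{Y_i-X_i^T\hat\beta_{(l)}\}. \tag{3}$$
The first control function reweights the residuals, but the pooled fit that it uses carries selection bias of its own. Each later control function corrects the fit used by the one before.

Call stage $l$ *good* if $X_{(l)}$ has full rank, $\|\varepsilon K_l\|\le C_0$, and all entries of $\varepsilon K_l$ are at most $C_0(\log n/n)^{1/2}$ in absolute value. Here $\|\cdot\|$ is the Euclidean or operator norm. If a stage is not good, we set $K_l=0$ and omit its term from (3).

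## 3 Minimax theory

### 3.1 Root-$n$ estimation with a disease model of given accuracy

**Condition A.** With $P_*$-probability at least $1-n^{-2}$, all $m$ stages are good. Also, $\min_\alpha\|G-Z\alpha\|_1\ge n/C_0$.

By linear programming duality, the second requirement allows us to choose $v$ with $\|v\|_\infty\le C_0/n$.

We call the design *Gaussian* if its rows are independent and identically distributed, centred normal with any nonsingular covariance, $\operatorname{var}(G_i\mid Z_i)=1$, and $q/n\to\kappa\in(0,1)$. For small $\varepsilon$, such designs satisfy Condition A with probability tending to one (Lemma 1).

**Theorem 1.** *Let $L\ge1$ and $m=2L-1$. Suppose that Condition A holds, $\|v\|_\infty\le C_0/n$ and $\eta^2\log n\le1$. Then, for any fitted risks,*
$$\sup_{\mathcal M(\eta,\Gamma)}E(\hat\beta_1^{(m)}-\beta_1)^2\le C\left(\frac{\sigma^2+\Gamma^2}{n}+\Gamma^2\eta^{2L}\right),$$
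*where $C$ depends only on $L,\varepsilon,C_0$ and $\pi_1/\pi_0$.*

If $\eta=n^{-a}$, any $L\ge1/(2a)$ gives the root-$n$ rate. No model for $\gamma$ is needed. A disease model that can be fitted uniformly at a polynomial rate keeps a polynomial rate when fitted on $n/\log n$ held-out subjects.

### 3.2 The efficiency bound

For the remaining results the design is Gaussian and $\hat p_i=\rho$ for all $i$. The symbols $o_p$ and $O_p$ refer to the design. Let
$$s^2=\frac{\rho(1-\rho)(\pi_1-\pi_0)^2}{\pi_0\pi_1},\qquad \lambda=\frac{s^2\kappa}{1-\kappa},$$
$$\Phi_L=1+\frac{s^2}{1-\kappa}\left(1+\lambda+\dots+\lambda^{L-1}\right).$$
Here $s^2$ is the variance of $W_i$ when $p_i=\rho$. Least squares in a random sample has asymptotic variance $\sigma^2/\{n(1-\kappa)\}$, and $\Phi_L$ will be the factor by which case-control sampling multiplies it.

**Theorem 2.** *If $\Gamma\eta^{L-1}\ge n^{-1/2+c}$ for some $c>0$, then*
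$$nR_n\ge\frac{\sigma^2\Phi_L}{1-\kappa}-o_p(1).$$

The estimator of Theorem 1 uses more than $L$ stages because errors in $\hat p$ can align with the design and make a few entries of $u_l$ very large. To attain the bound, we stop after $L$ stages for the bulk of $u_l$ and continue only for those large entries.

**Theorem 3.** *If $\eta\to0$, $\Gamma\eta^L=o(n^{-1/2})$ and $\Gamma(\log n)^{L+2}\to0$, then*
$$nR_n\le\frac{\sigma^2\Phi_L}{1-\kappa}+o_p(1).$$

### 3.3 The value of the disease model

**Corollary 1.** *Let $\eta=n^{-a}$ and $\Gamma=n^{-b}$, where $a>0$, $0<b<1/2$, and $(1/2-b)/a$ is not an integer. Then*
$$nR_n\to\frac{\sigma^2\Phi_L}{1-\kappa}\quad\text{in probability},\qquad L=\left\lceil\frac{1/2-b}{a}\right\rceil .$$

As $\kappa\to0$, every $\Phi_L$ tends to $1+s^2$, the design effect of IPW. For $\kappa>0$ the sequence $\Phi_L$ is strictly increasing, so accuracy has first-order value even though the selection bias tends to zero. The sequence is unbounded exactly when $\kappa\ge1/(1+s^2)$, that is, when $q$ asymptotically reaches the effective sample size of Kish (1965).

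**Corollary 2.** *Fix $\Gamma>0$ and let $1/(1+s^2)\le\kappa<1$. Then $nR_n=O_p(1)$ if and only if $\eta=O(n^{-a})$ for some $a>0$.*

## 4 Numerical illustration

The main simulations of Sofer et al. (2014) have equal numbers of cases and controls and prevalence $0.12$. This gives $s^2=0.578$ and $1/(1+s^2)=0.634$. Table 1 evaluates the formula for $\Phi_L$; it is not a simulation.

**Table 1.** The minimax design effect $\Phi_L$. The exponents $a$ are examples for $b$ close to zero.

| $\kappa$ | $L=1$ ($a=0.5$) | $L=2$ ($a=0.4$) | $L=3$ ($a=0.2$) | $L=5$ ($a=0.1$) | $\sup_L\Phi_L$ |
|---|---|---|---|---|---|
| $\to0$ | 1.58 | 1.58 | 1.58 | 1.58 | 1.58 |
| 0.1 | 1.64 | 1.68 | 1.69 | 1.69 | 1.69 |
| 0.5 | 2.16 | 2.82 | 3.21 | 3.56 | 3.73 |
| 0.8 | 3.89 | 10.6 | 26.0 | 144 | $\infty$ |

Their type 2 diabetes study has 1326 cases, 1754 controls and prevalence $0.084$, so $s^2=0.49$. Fitting all 152 variants jointly would give $\kappa\approx0.05$, and $\Phi_L$ would range only from $1.52$ to $1.53$. The effect described here therefore matters in designs with many more covariates per subject.

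## 5 Discussion

With a fixed number of covariates, the value of a disease model is determined by its tangent space. With many covariates, its rate of convergence also matters. Each order of protection against error in the fitted risks costs $\lambda$ times as much variance as the order before, and this cost cannot be avoided.

The results concern the identity link. Theorem 1 allows arbitrary fitted risks and selection bias of constant size. The exact constant is proved for Gaussian designs, a constant fitted risk and shrinking selection bias, away from the boundaries between values of $L$.

The risk is conditional on the design. The lower bound lets $p$ and $\gamma$ vary with the realized covariates and leaves $\beta$ unrestricted. It describes what accuracy alone can guarantee, and further structure could lower it.

## Appendix: Mathematical derivations

Unless stated otherwise, $C$ is a constant that does not depend on $n$ or on the law in $\mathcal M(\eta,\Gamma)$. Write $d=1-\kappa$. Let $H_X$ and $H_Z$ be the projections on the column spaces of $X$ and $Z$.

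The least squares weights are $v^\circ=(I-H_Z)G/\|(I-H_Z)G\|^2$. With $r=v^\circ/\|v^\circ\|$, we have $H_Z=H_X-rr^T$.

### A.1 Preliminary results

We use Hoeffding's inequality and four standard facts.

* **(S1)** For $N\ge k$, the singular values of an $N\times k$ standard normal matrix lie within $\sqrt k+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).
* **(S2)** For a function $F$ of independent variables, $\operatorname{var}F\le\sum_iE(F-F_i)^2$ whenever $F_i$ does not involve the $i$th variable (the Efron–Stein inequality).
* **(S3)** Suppose that the variables are binary, and that the squared changes in $F$ from flipping one variable always sum to at most $B^2$. Then $P(|F-EF|>x)\le2e^{-x^2/(2B^2)}$ (Boucheron et al., 2013, Theorem 6.7).
* **(S4)** In a regular model with constant Fisher information $\mathcal I$, the Bayes quadratic risk under the squared cosine prior on $[-h_0,h_0]$ is at least $(\mathcal I+\pi^2/h_0^2)^{-1}$ (Gill and Levit, 1995).

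Let $M=I-H_X$ and $F=F_l$. When $X_{(l)}$ has full rank,
$$(P_l-\varepsilon K_l)x=M_{\cdot F}M_{FF}^{-1}(P_lx)_F . \tag{4}$$
Indeed, both sides are the shortest vector that is orthogonal to the columns of $X$ and agrees with $P_lx$ on $F$.

**Lemma 1.** *For a Gaussian design and fixed $m$, there is a $C_0$ such that the following holds for every sufficiently small fixed $\varepsilon$. With probability tending to one, Condition A holds, even if a good stage is also required to satisfy*
$$\|(I-H_X)_{F_lF_l}-dI\|\le C_0\sqrt\varepsilon. \tag{5}$$
*Also $\|v^\circ\|_\infty\le(\log n)/n$ with probability tending to one, and, in probability,*
$$n\|v^\circ\|^2\to1/d,\qquad \max_{i,j}|(H_X-\kappa I)_{ij}|\to0 .$$

*Proof.* A linear reparameterization that preserves $\beta_1$ reduces $X$ to a standard normal matrix. Outside an event of exponentially small $P_*$-probability, $|F_m|\le2m\varepsilon n$. Fix a set $F$ of at most this size.

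By rotation invariance, $(H_X)_{FF}$ is distributed as $(N^TN)^{-1/2}N_1^TN_1(N^TN)^{-1/2}$, where $N$ is an $n\times|F|$ standard normal matrix and $N_1$ consists of its first $q$ rows. By (S1),
$$\|(H_X)_{FF}-(q/n)I\|\le C(|F|^{1/2}+\log n)/\sqrt n$$
except with probability $O(n^{-10})$. This gives (5), and then (4) bounds $\|\varepsilon K_l\|$. A union bound over sets of size two gives the claim about the entries of $H_X$.

Given the rows outside $F$, each nonzero entry of $\varepsilon K_l$ is centred normal with variance at most $\sigma_{\min}(X_{(l)})^{-2}$. By (S1) this is at most $C/n$, except with exponentially small probability. For large $C_0$, the entrywise bound therefore fails with probability $O(n^{-5})$. Fubini's theorem and Markov's inequality now give the first part of Condition A.

Given $Z$, the vector $(I-H_Z)G$ is standard normal on a space of dimension $k=n-q+1$. This gives the claims about $v^\circ$.

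If $\min_\alpha\|G-Z\alpha\|_1\le cn$, that vector lies in the projection of the $\ell_1$ ball of radius $cn$. The projection is covered by at most $\binom{2n}{k}$ simplices, each spanned by the origin and $k$ projected vertices. Each has volume at most $(cn)^k/k!$. The probability is thus at most $4^n(ecn/k)^k$, which tends to zero for small $c$. ∎

In the proofs of Theorems 2 and 3, we fix a sequence of designs with the properties in Lemma 1.

For the next lemma let $p_i=\hat p_i=\rho$, so that the $\xi_i$ are independent with mean zero and variance $s^2$. For vectors $c(i_1,\dots,i_l)$ indexed by tuples of distinct subjects, orthogonality and the Cauchy–Schwarz inequality give
$$E\Big\|\sum c(i_1,\dots,i_l)\,\xi_{i_1}\cdots\xi_{i_l}\Big\|^2\le l!\,s^{2l}\sum\|c(i_1,\dots,i_l)\|^2 . \tag{6}$$

Let $H$ be either $H_X$ or $H_Z$, and let $M=I-H$. Put $A_0=r$ and
$$A_{l,j}=d^{-l}\sum r_{i_1}\xi_{i_1}H_{i_1i_2}\xi_{i_2}\cdots\xi_{i_l}H_{i_lj},\qquad N_{l}=d^{-1}M\Xi A_{l-1},$$
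where the sum is over tuples for which $i_1,\dots,i_l,j$ are all distinct. Write $x\simeq y$ if $E\|x-y\|^2\to0$.

**Lemma 2.** *For each fixed $l\ge1$, $MA_l\simeq-\kappa N_l$. Moreover, $E\|r-\sum_{l=1}^LN_l\|^2\to\Phi_L$.*

*Proof.* Let $\mu=\max_{i,j}|(H-\kappa I)_{ij}|$, which tends to zero. Since $\sum_jH_{ij}^2\le1$, inequality (6) gives $E\|A_l\|^2=O(1)$.

Expand the $j$th entry of $d^{-1}H\Xi A_l$. The diagonal of $H$ contributes $d^{-1}H_{jj}\xi_jA_{l,j}$, and the paths that avoid $j$ contribute $A_{l+1,j}$. In the remaining paths, the last step returns to one of the first $l$ vertices through an off-diagonal entry. By (6), their total contribution has mean squared norm $O(\mu^2)$. Hence
$$A_{l+1}\simeq d^{-1}(H-\kappa I)\Xi A_l. \tag{7}$$
Multiplying by $M$ proves the first claim.

Let $\partial_k$ denote differentiation in $\xi_k$. Since $A_{l,j}$ is multilinear and does not involve $\xi_j$,
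$$E\|M\Xi A_l\|^2=s^2\sum_jM_{jj}EA_{l,j}^2+s^4\sum_{j\ne k}M_{jk}E(\partial_kA_{l,j}\,\partial_jA_{l,k}).$$
The second sum is $O(\mu)$, because $s^2\sum_kE(\partial_kA_{l,j})^2=l\,EA_{l,j}^2$. Therefore
$$E\|M\Xi A_l\|^2=s^2d\,E\|A_l\|^2+o(1),\qquad E\|H\Xi A_l\|^2=s^2\kappa\,E\|A_l\|^2+o(1).$$
As $H-\kappa I=dH-\kappa M$, relation (7) gives $E\|A_{l+1}\|^2=\lambda E\|A_l\|^2+o(1)$.

It follows that $E\|N_l\|^2\to(s^2/d)\lambda^{l-1}$. The vectors $r,N_1,\dots,N_L$ are homogeneous multilinear polynomials of different degrees, so they are orthogonal in mean square. ∎

### A.2 Proof of Theorem 1

We first analyse a more general recursion, which is also needed for Theorem 3:
$$u_0=v,\qquad u_l=K_l\Xi u_{l-1}-w_l .$$
The vector $w_l$ is the part *released* from further correction. We require that it vanish on $F_l$, that it depend only on $J_1,\dots,J_l$ and $(D_i)_{i\in F_l}$, and that $\|w_l\|\le C\|v\|$. By induction, $u_l$ has the same three properties.

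With this recursion, the estimator (3) equals $V^TY$, where
$$V=v+\sum_{l=1}^mE_*\big[1\{\text{stage }l\text{ is good}\}(K_l-\varepsilon^{-1}P_l)\Xi u_{l-1}\big]. \tag{8}$$
For a random vector $x$, let $\nu(x)=\sup_{\|z\|=1}E\{(z^Tx)^2\mid\text{folds}\}$.

**Lemma 3.** *Under the first part of Condition A,*
$$E(V^TY-\beta_1)^2\le\sigma^2E\|V\|^2+C\Gamma^2\Big[\|v\|^2+nE_*\Big\{\nu(u_m)+\sum_{l=1}^m\nu(w_l)\Big\}\Big].$$

*Proof.* Since $X^TK_l=\varepsilon^{-1}X^TP_l$ at a good stage, $X^TV=X^Tv$. The estimation error is therefore $V^Te+\sum_iV_i\gamma_i(D_i-p_i)$. These two terms are orthogonal, and $E(V^Te)^2\le\sigma^2E\|V\|^2$.

The vector $u_{l-1}$ vanishes on $F_{l-1}$, and every other subject joins $J_l$ with probability $\varepsilon$. Hence $E_*(\varepsilon^{-1}P_l\Xi u_{l-1})=\Xi E_*u_{l-1}$, and (8) becomes
$$V=\operatorname{diag}(W_i)\sum_{l<m}E_*u_l+E_*\Big(u_m+\sum_lw_l\Big)+V'.$$
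Here $V'$ comes from stages that are not good, and $\|V'\|\le Cn^{-2}\|v\|$. Its contribution is negligible.

By Jensen's inequality, we may bound the other terms with the folds fixed. Given $(D_i)_{i\in F_l}$, the sum $\sum_iu_{l,i}\gamma_iW_i(D_i-p_i)$ has independent terms, which have mean zero by (2). Its second moment is at most $C\Gamma^2\|v\|^2$. The same holds for $\sum_ix_i\gamma_i(D_i-f_i)$ when $x$ is $w_l$ or $u_m$. What remains is $z^Tx$ with $z_i=\gamma_i(f_i-p_i)$, and $\|z\|^2\le n\Gamma^2$. ∎

*Proof of the theorem.* Take all $w_l=0$ and fix the folds. We have $\|u_l\|^2\le C/n$ and $\|V\|^2\le C/n$. Let $\nu_l=\nu(u_l)$, and let $t_l$ be the vector with entries $Eu_{l,j}^2$.

The variables $(\xi_i)_{i\in J_l}$ are independent of each other and of $u_{l-1}$. Thus
$$E(z^Tu_l)^2\le C\sum_i(K_l^Tz)_i^2\,t_{l-1,i}+E\{z^TK_l(E\Xi)u_{l-1}\}^2. \tag{9}$$
By (2), this gives $\nu_l\le C\|t_{l-1}\|_\infty+C\eta^2\nu_{l-1}$.

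Let $Q_l$ be the matrix of squared entries of $K_l$. Taking coordinate vectors $z$ in (9) gives, entrywise,
$$t_l\le CQ_lt_{l-1}+g_l,\qquad\text{where}\quad\|g_l\|_\infty\le C\eta^2\nu_{l-1},\quad\|g_l\|_1\le C\eta^2/n .$$
The matrix $Q_l$ has bounded row sums and entries at most $C(\log n)/n$. Therefore
$$\|Q_{l+1}g_l\|_\infty\le C\eta^2(\log n)/n^2\le C/n^2 .$$
Since $\|t_0\|_\infty\le C/n^2$, unrolling the recursion gives $\|t_l\|_\infty\le Cn^{-2}+C\eta^2\nu_{l-1}$. Consequently,
$$\nu_l\le Cn^{-2}+C\eta^2(\nu_{l-1}+\nu_{l-2}),\qquad \nu_0\le C/n,\quad\nu_{-1}=0 .$$
By induction, $\nu_{2L-1}\le C(n^{-2}+\eta^{2L}/n)$. Lemma 3 completes the proof. ∎

### A.3 Proof of Theorem 2

In this proof $H=H_Z$ and $M=I-H$, so $Mr=r$. Write $\beta_1=h\|v^\circ\|$, so that $MX\beta=hr$. Give $h$ the prior in (S4).

The least favourable $\gamma_i$ would depend on the disease status of other subjects, which the model does not allow. We reproduce this dependence exactly through latent variables that shift each risk only slightly.

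**Step 1: the least favourable direction.** Under $p_i=\rho$, both $s^2+\xi_i$ and $D_i-\rho$ are orthogonal to $W_i$. Functions of $D_i$ form a two-dimensional space, so $s^2+\xi_i=\chi(D_i-\rho)$ for a constant $\chi$. Set
$$c_l=\frac1{d\Phi_L}\sum_{j=0}^{L-1-l}\lambda^j,\qquad \bar S=r-M(s^2I+\Xi)\sum_{l=0}^{L-1}c_lA_l,$$
with $c_L=0$. By Lemma 2,
$$\bar S\simeq(1-s^2c_0)r-\sum_{l=1}^Ld(c_{l-1}-\lambda c_l)N_l=\Phi_L^{-1}\Big(r-\sum_{l=1}^LN_l\Big).$$
Hence
$$E\|\bar S\|^2\to1/\Phi_L. \tag{10}$$

**Step 2: a joint law for parameters and data.** Draw the $D_i$ independently, with the sampling probability that corresponds to $p_i=\rho$. Give each subject an independent uniform label in $\{1,\dots,L\}$. In this proof, $P_l$ is the projection on the subjects with label $l$, and $E_*$ averages over labels. Define
$$x_0=r,\qquad x_l=(L/d)HP_l\Xi x_{l-1}\quad(1\le l<L),\qquad x=\sum_{l<L}c_lx_l .$$
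Subjects with different labels are distinct, so $E_*(LP_Lx_l)=A_l$. The vector
$$S=r-LM(s^2I+\Xi)P_Lx$$
therefore satisfies $E_*S=\bar S$ and $\|S\|\le C$.

Apply Hoeffding's inequality one label at a time, using $\sum_iH_{ji}^2\le1$. With probability tending to one,
$$\max_{l<L}\|x_l\|_\infty\le Cn^{-1/2}(\log n)^L . \tag{11}$$

Let $\delta=\eta/\log^2n$, $\tau=\Gamma/\log n$ and $t=h/(\tau\delta^{L-1})$. With independent standard normal vectors $\zeta_l,\zeta_l'$, put $U_0=tr+\zeta_0$ and, for $1\le l<L$,
$$T_l=P_l\{\delta\Xi U_{l-1}+(I-\delta^2\Xi^2)^{1/2}\zeta_l\},\qquad U_l=HT_l+(I-HP_lH)^{1/2}\zeta'_l .$$

Condition on $h$, the labels and $D$. These vectors are then jointly normal. By induction, $T_l$ has covariance $P_l$, and
$$U_l\sim N\{t(\delta d/L)^lx_l,\ I\}.$$
Later vectors depend on $U_l$ only through $P_{l+1}U_l$, where $l+1<L$, and this is independent of $P_LU_l$. Hence the variables $U_{l,i}$, for $l<L$ and subjects $i$ of label $L$, are conditionally independent.

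Now set
$$\gamma=-\tau P_L\sum_{l<L}k_lU_l,\qquad k_l=\chi Lc_l(L/d)^l\delta^{L-1-l}.$$
Conditionally, $\gamma\sim N(-h\chi LP_Lx,\ \omega^2P_L)$, where $\omega^2=\tau^2\sum_lk_l^2\to0$.

Finally, let $Y_i=X_i^T\beta+\gamma_i(D_i-\rho)+e_i$. Given everything else, the errors are independent and centred normal. Their variance is $\sigma^2-\omega^2(D_i-\rho)^2$ for label $L$, and $\sigma^2$ otherwise. Then, exactly,
$$MY\mid h,\text{labels},D\ \sim\ N(hS,\sigma^2M). \tag{12}$$

**Step 3: this law is a mixture over the model.** Condition instead on $\beta$, the labels and all $U_l$ and $T_l$. This fixes $\gamma$.

If subject $i$ has label $l<L$, then $D_i$ enters the law of these latent variables only through the factor
$$T_{l,i}\sim N(\delta\xi_iU_{l-1,i},\,1-\delta^2\xi_i^2).$$
If the label is $L$, then $D_i$ does not enter it at all. So the pairs $(D_i,Y_i)$ are conditionally independent.

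A subject of label $L$ has risk $p_i=\rho$. Every other subject has $\gamma_i=0$ and, by Bayes' formula,
$$|\operatorname{logit}p_i-\operatorname{logit}\rho|\le C\delta(1+T_{l,i}^2+U_{l-1,i}^2).$$
In both cases (1) holds, with error variance at most $\sigma^2$.

The hypothesis of the theorem gives $|t|\le h_0n^{1/2-c}(\log n)^{2L}$. On the event (11), the conditional means of the entries of $U_l$ and $T_l$ therefore tend to zero uniformly. All these entries are then $O(\sqrt{\log n})$ with probability tending to one. In that case, for large $n$,
$$|p_i-\rho|\le C\delta\log n\le\eta,\qquad|\gamma_i|\le C\tau\sqrt{\log n}\le\Gamma .$$

We may restrict estimates of $h$ to $[-h_0,h_0]$, so the loss is bounded. Thus $R_n/\|v^\circ\|^2$ is at least the Bayes risk for $h$ minus $o(1)$, uniformly over independent priors for the other coefficients.

Choose that prior so that $Z\beta_{-1}\sim N(0,B^2H)$, and let $B\to\infty$ with $n$ fixed. The total variation distance to a joint law in which $HY$ is independent of $(h,D,MY)$ tends to zero. It therefore suffices to bound the Bayes risk based on $(D,MY)$.

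**Step 4: averaging over the labels.** Let $S^{(i)}$ be $S$ computed with subject $i$ given no label. If $i$ has label $l<L$, then $S-S^{(i)}$ is $x_{l-1,i}$ times the $i$th column of a matrix of bounded operator norm. This matrix is the same for all subjects of that label. For label $L$ the same holds, with $x_{l-1,i}$ replaced by the $i$th entry of $x$. By (S2), for any $z$ that does not depend on the labels,
$$\operatorname{var}_*(z^TS)\le C\|z\|^2E_*\max_{l<L}\|x_l\|_\infty^2 .$$
The maximum is bounded, and by (11) it tends to zero in probability.

Let $S'$ be computed from the same $D$ and independent labels. Taking $z=S'-\bar S$ shows that the bounded variable $(S-\bar S)^T(S'-\bar S)$ tends to zero in mean square.

Compare (12), averaged over labels, with the experiment in which $MY\mid h,D\sim N(h\bar S,\sigma^2M)$. The chi-squared divergence between the two laws of $(D,MY)$ is
$$E\exp\{h^2(S-\bar S)^T(S'-\bar S)/\sigma^2\}-1 ,$$
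which tends to zero uniformly for $|h|\le h_0$. The two Bayes risks therefore differ by $o(1)$.

The second experiment has Fisher information $E\|\bar S\|^2/\sigma^2$. By (S4) and (10),
$$\liminf R_n/\|v^\circ\|^2\ge\{1/(\sigma^2\Phi_L)+\pi^2/h_0^2\}^{-1}.$$
Let $h_0\to\infty$ and use $n\|v^\circ\|^2\to1/d$. ∎

### A.4 Proof of Theorem 3

Choose a smooth odd function $\psi$ with $\psi(x)=x$ on $[-1,1]$, $|\psi|\le2$, $0\le\psi'\le1$ and bounded second derivative. Let $\theta_l=(\log n)^{l+2}/n$ and $\psi_l(x)=\theta_l\psi(x/\theta_l)$, applied to vectors entrywise. For any vectors $y$ and $\bar y$,
$$\|y-\bar y\|_\infty\le\theta_l/2\quad\Longrightarrow\quad\|y-\psi_l(y)\|\le2\|\bar y\|. \tag{13}$$
Indeed, an entry is changed only if $|y_j|>\theta_l$, and then $|y_j|\le2|\bar y_j|$.

**Lemma 4.** *Fix the folds and any $L$ consecutive stages, renumbered $1,\dots,L$. Let $\tilde u_0$ be a fixed vector with $\|\tilde u_0\|_\infty\le2\theta_0$ and $\|\tilde u_0\|\le Cn^{-1/2}$. Put $y_l=K_l\Xi\tilde u_{l-1}$ and $\tilde u_l=\psi_l(y_l)$. Then*
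$$\nu(\tilde u_L)\le C(\theta_L^2+\eta^{2L}/n),$$
$$E\|K_L\Xi\cdots K_1\Xi\tilde u_0-\tilde u_L\|^2\le C\eta^2\|\tilde u_0\|^2+O(n^{-10}).$$

*Proof.* For a vector function $y$ of $D$, let $\nabla y$ be the matrix whose $i$th column is the change in $y$ when $D_i$ is flipped. We claim that, for every $D$,
$$\|\nabla y_l\|+\|\nabla\tilde u_l\|\le C\theta_{l-1}.$$
The columns of $\nabla y_l$ for earlier folds are those of $K_l\Xi\nabla\tilde u_{l-1}$. Its columns for $J_l$ form $K_l$ times a diagonal matrix with entries at most $C\theta_{l-1}$. By induction, this bounds $\|\nabla y_l\|$.

By Taylor's formula, $\nabla\tilde u_l$ differs from $\operatorname{diag}\{\psi_l'(y_l)\}\nabla y_l$ by a matrix with entries at most $C(\nabla y_l)_{ji}^2/\theta_l$ in absolute value. Its absolute row and column sums, and hence its norm, are at most $C\|\nabla y_l\|^2/\theta_l$. This proves the claim.

Since $\theta_l/\theta_{l-1}=\log n$, fact (S3) gives $\|y_l-Ey_l\|_\infty\le\theta_l/2$, except with probability smaller than any power of $1/n$. By (13),
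$$(E\|y_l-\tilde u_l\|^2)^{1/2}\le2\|Ey_l\|+O(n^{-10}).$$
In particular, $\|E\tilde u_l\|\le3\|Ey_l\|+O(n^{-10})$.

By independence, $Ey_l=K_l(E\Xi)E\tilde u_{l-1}$. So both $\|Ey_l\|$ and $\|E\tilde u_l\|$ are at most $C\eta^l\|\tilde u_0\|+O(n^{-10})$.

For a unit vector $z$, fact (S2) and the claim give $\operatorname{var}(z^T\tilde u_L)\le C\theta_L^2$. With the bound on the mean, this proves the first assertion. The difference in the second assertion is the sum of the errors $y_l-\tilde u_l$, each multiplied by a matrix of bounded norm. ∎

*Proof of the theorem.* Take $v=v^\circ$ and $m=L+(L-1)(L+1)$. Fix a small $\varepsilon$, and include (5) in the definition of a good stage.

**Step 1: the estimator.** Divide the stages into $L$ rounds. The first round has $L$ stages. Run the recursion of Lemma 4 from $\tilde u_0=v$, and release $\tilde u_L$ at the last stage. The remainder satisfies $E\|u_L\|^2\le C\eta^2/n+O(n^{-10})$.

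Each later round has $L+1$ stages. Condition on the folds and on the disease statuses used so far, and let $u$ be the current remainder. The first stage of the round produces $y=K\Xi u$, where $K$ is that stage's matrix.

The entries of $K$ are at most $C(\log n/n)^{1/2}$, and $\|u\|\le Cn^{-1/2}$. Hoeffding's inequality and (13) therefore give
$$E\|y-\psi_0(y)\|^2\le C\eta^2\|u\|^2+O(n^{-10}).$$

Condition also on this stage. Apply Lemma 4 to the next $L$ stages with $\tilde u_0=\psi_0(y)$, and release $\tilde u_L$ at the end. The new remainder is the propagated error $y-\psi_0(y)$ plus the difference bounded in Lemma 4. Its mean squared norm is at most $C\eta^2\|u\|^2+O(n^{-10})$.

After all rounds, $\nu(u_m)\le E\|u_m\|^2\le C\eta^{2L}/n+O(n^{-10})$. Lemmas 3 and 4 now give, uniformly over the model,
$$E(V^TY-\beta_1)^2\le\sigma^2E\|V\|^2+C\Gamma^2\left\{\frac{(\log n)^{2L+4}}n+\eta^{2L}\right\}=\sigma^2E\|V\|^2+o(1/n). \tag{14}$$

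**Step 2: the variance.** The terms of (8) with $l>L$ have mean squared norm $o(1/n)$, by Step 1. Replacing each $\xi_i$ by $\xi_i-E\xi_i$ changes the first $L$ terms by $O(\eta\|v\|)$. These terms are multilinear, and the centred variables have variances $s^2\{1+O(\eta)\}$. We may therefore compute at $p_i=\rho$.

Let $H=H_X$ and $M=I-H$. At a good stage, (4) and (5) show that in operator norm:

* $P_l-\varepsilon K_l$ is within $C_1\sqrt\varepsilon$ of $MP_l/d$;
* $\varepsilon K_l$ is within $C_1\sqrt\varepsilon$ of $HP_l/d$ with the rows in $F_l$ set to zero.

Here and below, $C_1$ denotes constants that do not depend on $\varepsilon$. We make these replacements in the $l$th term of (8), one factor at a time, keeping the indicators of good stages.

The error from one replacement has the form in (6), with
$$c(i_1,\dots,i_l)=\varepsilon^{-l}E_*\big[1\{i_1\in J_1,\dots,i_l\in J_l\}\,B^{(l)}_{\cdot\, i_l}B^{(l-1)}_{i_li_{l-1}}\cdots B^{(1)}_{i_2i_1}v_{i_1}\big].$$
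Each matrix $B^{(j)}$ depends only on $J_1,\dots,J_j$ and has norm at most $C_1$. One of them has norm at most $C_1\sqrt\varepsilon$.

The event in the indicator has probability at most $\varepsilon^l$. By the Cauchy–Schwarz inequality,
$$\sum\|c\|^2\le\varepsilon^{-l}E_*\sum_{i_1\in J_1,\dots,i_l\in J_l}\|B^{(l)}_{\cdot\, i_l}\|^2\big(B^{(l-1)}_{i_li_{l-1}}\big)^2\cdots\big(B^{(1)}_{i_2i_1}\big)^2v_{i_1}^2 .$$
Bound the first factor by the squared operator norm. Then sum over $i_l,\dots,i_1$ in turn, conditioning each time on the earlier folds. Each sum contributes at most $\varepsilon$ times a squared column norm, and the last contributes $\varepsilon\|v\|^2$. Hence $\sum\|c\|^2\le C_1\varepsilon\|v\|^2$.

After all replacements, removing the indicators costs $o(\|v\|)$. The $l$th term then becomes
$$-(\varepsilon d)^{-l}E_*(MP_l\Xi HP_{l-1}\Xi\cdots HP_1\Xi v)=-(1-\varepsilon)^{l(l-1)/2}\|v\|N_l .$$
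Lemma 2 now gives $E\|V\|^2\le\{\Phi_L+C_1\sqrt\varepsilon+o(1)\}\|v\|^2$. Insert this in (14), let $n\to\infty$, and then let $\varepsilon\to0$. ∎

### A.5 Proofs of Corollaries 1 and 2

In Corollary 1, $b+(L-1)a<1/2<b+La$. Theorems 2 and 3 therefore both apply.

In Corollary 2, sufficiency follows from Lemma 1 and Theorem 1 with $L\ge1/(2a)$. Conversely, suppose that $\eta$ is not $O(n^{-a})$ for any $a>0$. For each $L$ there is then a subsequence on which $\eta\ge n^{-1/(4L)}$. Along it, Theorem 2 gives $nR_n\ge\sigma^2\Phi_L/d-o_p(1)$. Since $\lambda\ge1$, we have $\Phi_L\to\infty$, so $nR_n$ is not bounded in probability. ∎

### A.6 Computation of the estimators

The expectation $E_*$ in (3) can be replaced by an average over $n$ independent draws of the folds. The weight vector from a single draw satisfies the same linear constraint as $v$ and has norm $O(n^{-1/2})$. Its estimate therefore has mean squared error $O(\Gamma^2+\sigma^2/n)$. Averaging $n$ draws adds $O(\Gamma^2/n+\sigma^2/n^2)$ to the risk, which changes neither Theorem 1 nor Theorem 3. Each draw requires $m$ least squares fits.
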